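# A Phase Transition in the Sample Complexity of Single-item Revenue Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Huang, and Zhang showed that learning a nearly optimal auction for $n$ bidders takes a number of samples linear in $n$. We determine the accuracy at which this linear dependence begins, for arbitrary independent bounded values. For values in $[0,1]$, an absolute constant number $m_0$ of samples gives additive error below $\epsilon^*=0.2814\ldots$ for every $n$, while any smaller constant error needs $\Omega(n)$ samples. More precisely, for $m_0\le m=o(n)$ the optimal error with $m$ samples is
$$\epsilon^*-\frac mn\Big(\ln\ln\frac nm\Big)^{1+o(1)}.$$
We prove the same law, with an explicit threshold ratio, for multiplicative approximation on $[1,H]$.

## 1 Introduction

A seller offers one item to $n$ bidders with independent values. She sees $m$ samples from each bidder's distribution and wants to compete with Myerson's optimal auction [13]. Guo, Huang, and Zhang [10] proved that $\tilde\Theta(n\epsilon^{-2})$ samples are needed and suffice for additive error $\epsilon$ on $[0,1]$. For a $1-\epsilon$ approximation on $[1,H]$, the answer is $\tilde\Theta(nH\epsilon^{-2})$.

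Their upper bounds say nothing until $m$ exceeds $n$, and their lower bounds need $\epsilon$ to be small. This leaves a basic question for markets with many bidders and short histories.

*How much revenue can be learned from fewer samples than bidders?*

### 1.1 Previous Approaches

**Learning Each Distribution.** The algorithms of [6, 7, 10] run Myerson's auction on estimated distributions. In a large market, all the revenue may come from values that each bidder realizes with probability about $1/n$. With $m\ll n$ samples, the dominated empirical distribution of [10] discards these values.

**Using No Samples.** Without data, the optimal additive error on $[0,1]$ is $1/e$ [3, 12]. Anunrojwong, Balseiro, and Besbes [1] solved the sample-free problem for *identically distributed* bidders, with welfare as the benchmark. A second-price auction with a random reserve is optimal, and its regret tends to $0.2814\ldots$ as $n$ grows. They treat general supports in [2].

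The constant $\epsilon^*$, our base auction, and the use of $\lambda$-regret come from these two papers. Their guarantee fails for non-identical bidders, since a single bidder already forces error $1/e$.

**Hiding Rare Values.** For regular bidders, Cole and Roughgarden [6] note that one sample gives a $1/4$ approximation. They prove that ratios close enough to $1$ need $\Omega(n)$ samples, by hiding a random atom in each bidder's tail. Neither their instances nor those of [10] locate the transition.

### 1.2 Our Contributions

Let $E_1(x)=\int_x^\infty e^{-t}\,dt/t$, and define
$$\epsilon^*=\max_{x>0}xE_1(x),\qquad \gamma(H)=\min_{x>0}\frac{1+(H-1)(1-e^{-x})}{1+(H-1)\big(1-e^{-x}+xE_1(x)\big)}.$$
For example, $\gamma(2)\approx0.82$ and $\gamma(10)\approx0.53$. Table 1 summarizes our results.

| Setting | $O(1)$ samples | $\Omega(n)$ samples needed for | Optimum for $m_0\le m=o(n)$ |
|---|---|---|---|
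| $[0,1]$-additive | error $\epsilon^*$ | any smaller constant | $\epsilon^*-\frac mn(\ln\ln\frac nm)^{1+o(1)}$ |
| $[1,H]$, $H$ fixed | ratio $\gamma(H)$ | any larger constant | $\gamma(H)+\frac mn(\ln\ln\frac nm)^{1+o(1)}$ |

*Table 1: Bounds in this paper. We do not optimize the constant $m_0$.*

Thus the sample complexity of error $\epsilon^*-\Delta$ is $\Theta(1)+n\Delta/(\ln\ln\Delta^{-1})^{1+o(1)}$ as $\Delta\to0$.

**Our Algorithm.** The algorithm tests whether the same bidder tends to be high in two samples. If so, it learns the virtual values of the frequent winners and treats everyone else anonymously. Otherwise it runs the base auction and occasionally adjusts a bidder's price according to her own samples.

**Analysis via Collisions.** The base auction exceeds error $\epsilon^*$ by at most a collision term, which is quadratic in each bidder's distribution. The gain from the price adjustments is also quadratic, but it grows with $m$. This is why constantly many samples reach the threshold itself.

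**Lower Bound Constructions.** Each bidder gets one rare hidden value, in the spirit of [6]. A sample that hits this value would reveal it. We therefore add decoy bidders, whose samples look the same but call for a high price. The upper bound shows that such masking must leave a $\ln\ln(n/m)$ factor.

### 1.3 Other Related Works

Jin, Lu, and Xiao [11] learn the best anonymous reserve from a number of samples independent of $n$. Our benchmark is the optimal auction. Chen et al. [4] extend the bounds of [10] beyond matroids. Hanneke et al. [9] study learning curves for a fixed distribution as $m\to\infty$. Collision counting is a standard tool in distribution testing [8].

## 2 Preliminaries

### 2.1 Model

Unless stated otherwise, values lie in $[0,1]$ and are drawn from $\mathbf D=D_1\times\dots\times D_n$. Write $q_i(v)=\Pr[v_i\ge v]$. Mechanisms are dominant-strategy truthful and individually rational, in expectation over their own coins. We normalize payments so that a zero bid pays zero, which never lowers revenue.

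A sample is a full value profile. The revenue of a learner is averaged over its samples. For $\lambda\in(0,1]$, its *$\lambda$-regret* is $\lambda\,\mathrm{Opt}(\mathbf D)$ minus its revenue. Additive error is the case $\lambda=1$. Hidden constants depend only on $\lambda$, or on $H$.

The thresholds are the same for high-probability guarantees. Mixing uniformly over independent runs concentrates the revenue around its mean. Conversely, repetition and validation turn a guarantee with probability $0.99$ into one in expectation. For any fixed loss in accuracy, both overheads are independent of $n$.

### 2.2 Technical Preliminaries

**Virtual Values.** Let $X_i\in[0,v_i]$ be the positive part of bidder $i$'s ironed virtual value.

**Lemma 1** (Myerson [13]; see [5] for finite supports).

1. *$\mathrm{Opt}(\mathbf D)=\mathbf E\max_iX_i$.*
2. *$\mathbf E(X_i-t)_+=\max_{p\ge t}(p-t)q_i(p)$ for all $t\ge0$.*
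3. *Suppose $D_i$ has finite support and, given the other bids, the allocation $x_i$ is a nondecreasing function of $X_i$ that vanishes at $0$. Then bidder $i$'s expected threshold payment is $\mathbf E[X_ix_i]$.*
4. *Given the other bids, a truthful mechanism offers bidder $i$ a lottery over posted prices.*

Revenue lies in $[0,1]$, so $\mathrm{Opt}$ is $1$-Lipschitz in total variation. Rounding values down to multiples of $\eta$ lowers $\mathrm{Opt}$ by at most $\eta$ (cf. [7]). Indeed, by part 2 the new virtual values satisfy $\mathbf E(X_i'-t)_+\ge\mathbf E(X_i-\eta-t)_+$, and we can substitute them one at a time in part 1.

Let $W=\mathbf E\max_iv_i$ and $\mathrm{Gap}=W-\mathrm{Opt}(\mathbf D)$. Let $P_0(v)$ and $P_1(v)$ be the probabilities that no bidder, and exactly one bidder, has value at least $v$. A small gap forces each bidder's high values to concentrate near one price.

**Lemma 2.** *Fix $t\in(0,1)$, let $p_i\ge t$ maximize $(p-t)q_i(p)$, and put*
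$$\delta_i=\mathbf E(v_i-p_i)_++\mathbf E\big[(v_i-t)\mathbf 1(t\le v_i<p_i)\big].$$
*Then $P_0(t)\sum_i\delta_i\le\mathrm{Gap}$.*

*Proof.* By Lemma 1, $\delta_i=\mathbf E[\max(v_i,t)-\max(X_i,t)]$. If $i$ is the only bidder with value at least $t$, then $\max_jv_j-\max_jX_j\ge v_i-\max(X_i,t)$. These events are disjoint. Independently of $v_i$, all other values are below $t$ with probability at least $P_0(t)$. ∎

**The Reserve Distribution.** Define
$$\epsilon_\lambda=\max_{x>0}\big[\lambda xE_1(x)-(1-\lambda)(1-e^{-x})\big].$$
The bracket has derivative $\lambda E_1(x)-e^{-x}$, and $e^xE_1(x)$ decreases from $\infty$ to $0$. So $\epsilon_\lambda>0$, and the maximizer is the unique $c$ with $\lambda e^cE_1(c)=1$. We have $c<1/2$, since $c=0.4348\ldots$ at $\lambda=1$. Put
$$\ell(v)=\frac cv,\qquad \Phi(v)=\lambda e^{\ell(v)}E_1(\ell(v))=\lambda\int_0^\infty\frac{ve^{-t}}{c+vt}\,dt.$$
Then $\Phi$ is a strictly increasing, concave distribution function on $[0,1]$, and
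$$v\le\Phi(v)\le v/c,\qquad v\Phi'(v)=\lambda-\ell(v)\Phi(v).\tag{1}$$
The function $v(1-e^{-\ell})$ has derivative $1-e^{-\ell}-\ell e^{-\ell}$. Hence, for $r\in(0,1]$,
$$r(1-e^{-\ell(r)})+\int_r^1(1-e^{-\ell}-\ell e^{-\ell})\,dv=1-e^{-c},\qquad \lambda\int_0^1(1-e^{-\ell})\,dv=\epsilon_\lambda+1-e^{-c}.\tag{2}$$

## 3 Upper Bounds

### 3.1 The Algorithm

The *base auction* is the second-price auction with a reserve $r\sim\Phi$. All allocation rules below are monotone, break ties in a fixed order, and charge threshold payments. Within a subroutine, $m$ is the number of samples given to that subroutine.

**Subroutine Heavy.** Let $\eta=m^{-1/7}$ and $T=\lceil\eta^{-2}\rceil$.

1. Draw $t$ uniformly from $\{1,\dots,T\}$ and start with $A=\emptyset$. For each of $t$ fresh samples, add to $A$ the highest bidder outside $A$, if there is one.
2. Use $\lfloor m/2\rfloor$ fresh samples, rounded down to multiples of $\eta$, to form an empirical distribution $\hat D_i$ for each $i\in A$.
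3. Round the bid of each $i\in A$ down to the support of $\hat D_i$ and compute her $X_i$ under $\hat D_i$. Use $0$ for bids below the support. Let $\theta=\max_{i\in A}X_i$.
4. Run a second-price auction outside $A$ with reserve $\theta+(1-\theta)r$. If it does not sell and $\theta>0$, allocate to the bidder attaining $\theta$.

**Subroutine Light.** Let
$$k_0=\big\lceil\tfrac12\log_2\ln(n/m+3)\big\rceil,\qquad z_k=2^{-k}+\mathbf 1(k\le k_0)/k_0\quad(k\ge1).$$
Note that $\sum_kz_k=2$. Run the base auction, applying Raise with probability $\alpha$, Discount with probability $\alpha\beta$, and neither otherwise. The small constants $\alpha,\beta$ are fixed in Lemma 5.

- *Raise.* Draw $h$ uniformly from $[0.4,0.5]$. Flag a bidder if she has a sample of at least $0.2$ and the first such sample is at least $h$. If a flagged bidder's threshold price lies in $[0.2,0.3]$, raise it to $h$.
- *Discount.* Choose $p=2^{-k}$ with probability $z_k2^{-k}$, and do nothing with the remaining probability. Flag the bidders who have a sample of at least $p$. If $r>1/2$ and no bid reaches $r$, allocate to the first flagged bidder whose bid is at least $p$.

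**Algorithm 1.** Split the samples into three equal parts. Use the first to estimate the collision term $\mathrm{Col}$ defined below. If the estimate is at least a constant $x_0/2$, run Heavy on the second part. Otherwise run Light on the third.

Write $\sigma=\min\{1,m/n\}\cdot\ln\ln(n/m+3)$.

**Theorem 1.** *There are constants $m_0$ and $m_0(H)$, and learners, with the following guarantees.*

1. *On $[0,1]$, for all $n$ and all $m\ge m_0$, the additive error is at most $\epsilon^*-\Omega(\sigma)$.*
2. *On $[1,H]$ with $H>1$, for $m_0(H)\le m\le n$, the approximation ratio is at least $\gamma(H)+\Omega(\sigma)$.*

### 3.2 Meta Analysis

We show that Algorithm 1 has $\lambda$-regret at most $\epsilon_\lambda-\Omega(\sigma)$.

#### Step 1: The Base Auction

Let $\Lambda=-\ln P_0$, which is nonincreasing in $v$. Let $\zeta(x)=1-(1+x)e^{-x}$, with $\zeta(\infty)=1$. Define
$$d=e^{-\ell}\zeta(\Lambda-\ell),\qquad \chi=\sum_iq_i^2\prod_{j\ne i}(1-q_j),$$
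$$\mathrm{Dev}=\int_0^1\Phi(v)\,d(v)\,dv,\qquad \mathrm{Col}=\int_0^1\Phi(v)\,\chi(v)\,dv.$$
The function $\zeta$ decreases to $\zeta(0)=0$ and then increases. So $d\ge0$, and $d=\Omega(e^{-\ell})$ whenever $|\Lambda-\ell|=\Omega(1)$. Also,
$$d\ge P_0\cdot(\ell-\Lambda-1).\tag{3}$$

**Lemma 3.** *The base auction earns at least $\lambda W-\epsilon_\lambda+\mathrm{Dev}-\mathrm{Col}$.*

*Proof.* Its revenue is $\int_0^1[v\Phi'(1-P_0)+\Phi(1-P_0-P_1)]\,dv$. By (1), $\lambda W$ minus this revenue equals
$$\int_0^1\Phi\cdot\big[(\ell-1)(1-P_0)+P_1\big]\,dv.$$
We have $P_1-\chi=P_0\sum_iq_i\le P_0\Lambda$, with the convention $0\cdot\infty=0$. So the bracket is at most $(\ell-1+e^{-\ell})-d+\chi$. The first term is the value of the bracket at $P_0=e^{-\ell}$ and $P_1=\ell e^{-\ell}$. By (2), it contributes exactly $\epsilon_\lambda$. ∎

#### Step 2: Frequent Collisions

**Lemma 4.** *Heavy has $\lambda$-regret at most $\epsilon_\lambda-c\,\epsilon_\lambda\mathrm{Col}+O(m^{-1/7})$.*

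*Proof.* We first show that few collisions remain outside $A$. Fix $v$. Let $\chi_t$ and $S_t$ be $\chi(v)$ and $\sum_iq_i(v)$ for the bidders outside $A$ after $t$ steps. An outsider is removed if she is the only outsider with value at least $v$. So, given the past, $S_t-S_{t+1}$ has mean at least $\chi_t$.

The steps with $S_t<1/\eta$ therefore contribute at most $1/\eta$ to $\mathbf E\sum_t\chi_t$. At every other step, $\chi_t\le S_te^{1-S_t}=O(\eta)$. For uniform $t\le T$ we get $\mathbf E\chi_t=O(\eta)$.

Next, replace $D_i$ by $\hat D_i$ for $i\in A$. The expected total variation distance from the rounded distribution is $O(T/\sqrt{\eta m})=O(\eta)$. So it suffices to bound the regret after this replacement.

By Lemma 1, we may credit a sale inside $A$ with revenue $\theta$, and $\mathrm{Opt}\le\mathbf E\max\{\theta,\max_{i\notin A}v_i\}$. Condition on $\theta$. If $\theta=1$, the credited revenue is $1$. Otherwise rescale the outsiders' values to $(v_i-\theta)_+/(1-\theta)$. The credited revenue is $\theta$ plus $1-\theta$ times the base revenue of the rescaled market. The bound on $\mathrm{Opt}$ is $\theta$ plus $1-\theta$ times its welfare. Lemma 3 and a change of variables bound the $\lambda$-regret by
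$$\epsilon_\lambda(1-\mathbf E\theta)+\mathbf E\int_0^1\chi_t(v)\,dv\le\epsilon_\lambda(1-\mathbf E\theta)+O(\eta).$$

Finally, let $R$ be the monopoly revenue of the first bidder added to $A$. Then $\mathbf E\theta\ge\mathbf ER-O(\eta)$. For every $v$, bidder $i$ is added first with probability at least $q_i(v)\prod_{j\ne i}(1-q_j(v))$, and her monopoly revenue is at least $vq_i(v)$. So $\mathbf ER\ge v\chi(v)$ for every $v$. By (1), $\mathbf ER\ge c\,\mathrm{Col}$. ∎

#### Step 3: Rare Collisions

Let $y_i(v)=1-(1-q_i(v))^m$, and define
$$K(v)=\sum_iy_i(v)q_i(v),\qquad G=\sum_{k\ge1}z_k4^{-k}\min\{1,K(2^{-k})\}.$$
We have $y_i\ge q_i$ and $y_i\ge\frac12\min\{1,mq_i\}$. If some $N$ bidders have $\sum q_i(v)\ge a$, then those with $q_i(v)\ge a/(2N)$ contribute at least $a/2$ to the sum. In that case,
$$K(v)\ge\frac a4\min\Big\{1,\frac{ma}{2N}\Big\}.\tag{4}$$

There are constants $d_0,\kappa_0>0$ such that
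$$\mathrm{Dev}\le d_0\quad\Longrightarrow\quad P_0(0.1)\ge\kappa_0\ \text{ and }\ \sum_iq_i(1/2)\ge\kappa_0.\tag{5}$$
Indeed, take $\kappa_0$ small. If the first conclusion fails, then $\Lambda\ge\ell+1$ on $[0.05,0.1]$. If the second fails, then $\Lambda\le\ell-c/2$ on $[1/2,1]$. Either way $\mathrm{Dev}=\Omega(1)$.

**Lemma 5.** *There are constants $\alpha\le d_0/8$, $\beta\le1$, and $\kappa_1>0$ such that, if $\mathrm{Dev}\le d_0$, Light earns at least the base revenue plus $\kappa_1G-\lambda\,\mathrm{Gap}/2$.*

*Proof.* **Raise.** Bidder $i$'s base threshold lies in $[0.2,0.3]$ with probability $\Omega(1)$, by (5). This event is independent of $h$ and of her own samples and value.

Put $a=q_i(0.2)$ and $b=q_i(h)$. We may assume $a>0$. She is flagged with probability $y_i(0.2)\,b/a$. Raising her price changes her expected payment by at least $0.4b-0.3a=0.1a-0.4(a-b)$. The product of these two quantities is at least
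$$0.1\,y_i(1/2)\,q_i(1/2)-0.4\min\{b,a-b\}.$$

Apply Lemma 2 with $t=0.1$. If $h\le p_i$, then $a-b\le10\delta_i$. Also $\int_{p_i}^1q_i\le\delta_i$. Hence $\mathbf E_h\min\{b,a-b\}\le20\delta_i$. Summing over bidders, Raise gains at least
$$\Omega(K(1/2))-O(\mathrm{Gap}).$$

**Discount.** Fix $p$. Bidder $i$'s price falls from $r$ to $p$ exactly when she is flagged and the following event holds: $r>1/2$, all other bids are below $r$, and no earlier flagged bidder bids at least $p$.

Let $\omega_i=\prod_{j<i}(1-y_j(p)q_j(p))$. The event has probability at most $\omega_i$. It has probability at least $\kappa\omega_i$, where $\kappa=\kappa_0(1-\Phi(1/2))$, because conditioning on $v_j<1/2$ can only make $v_j\ge p$ less likely. So the gain from bidder $i$ is at least
$$\omega_iy_i(p)\big[\kappa p\,q_i(p)-q_i(1/2)\big]\ \ge\ \frac{\kappa p}2\,\omega_iy_i(p)q_i(p)-\frac2{\kappa p}\,y_i(1/2)q_i(1/2).$$
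This inequality is immediate if $q_i(1/2)\le\kappa p\,q_i(p)/2$. Otherwise it follows from $y_i(p)\le\frac2{\kappa p}y_i(1/2)$, which holds by concavity of $1-(1-q)^m$.

We have $\sum_i\omega_iy_i(p)q_i(p)\ge1-e^{-K(p)}\ge\frac12\min\{1,K(p)\}$. Averaging over $p$, Discount gains at least $\frac\kappa4G-\frac4\kappa K(1/2)$.

Choose $\beta$ so that the gain of Raise covers the negative term of Discount. Then choose $\alpha$ so that the coefficient of $\mathrm{Gap}$ is at most $\lambda/2$. ∎

The next lemma shows that this gain pays for the collisions.

**Lemma 6.** *For every $\kappa>0$ there are $x_0,m_0>0$ such that, if $\mathrm{Col}\le x_0$ and $m\ge m_0$, then $\mathrm{Col}\le\kappa G+\mathrm{Dev}/4$.*

*Proof.* We choose a small power of two $s$, then a small $\eta\le0.1$, then $x_0$. We may assume $\mathrm{Dev}\le4x_0$. Let $Q=\sum_iq_i^2$, so that $Q\le K$.

On $[s/2,s]$ we have $\chi\ge P_0Q(s)$. At each point, either $P_0\ge e^{-\ell-2}$ or $d\ge e^{-\ell}/2$. So $\chi+d\ge e^{-\ell-2}\min\{1,Q(s)\}$ on this interval. For small $x_0$, this forces $Q(s)\le\eta^2$.

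Thus $q_i(v)\le\eta$ for $v\ge s$. If $m\ge1/\eta$, then $y_i(v)\ge q_i(v)/(2\eta)$ there, and
$$Q(v)\le2\eta\min\{1,K(v)\}\qquad(v\ge s).\tag{6}$$
Let $u\le s$ be the supremum of the $v>0$ with $Q(v)>0.01$, or $0$ if there is none.

**Values above $u$.** Here all $q_i\le0.1$, so $\chi\le\frac{10}9P_0Q$. By (3), $P_0\le e^{2-\ell}+d$. Hence $\chi\le9e^{-\ell}Q+d/90$.

Split the integral of the first term over the intervals $[2^{-k},2^{1-k}]$. The $k$-th interval contributes at most $\min\{1,K(2^{-k})\}$ times a coefficient. The coefficient is $9e^{-c2^{k-1}}$ if $2^{-k}<s$, and $18\eta$ otherwise, by (6). For small $s$ and then small $\eta$, it is at most $\frac\kappa28^{-k}$ in both cases. So
$$\int_u^1\Phi\chi\le\kappa G/2+\mathrm{Dev}/90.$$

**Values below $u$.** Suppose $u>0$ and put $\Lambda'=\Lambda(2u)$. For $v\le u$,
$$\chi(v)\le P_1(v)\le P_0(2u)+P_1(2u)\le e^{-\Lambda'}(1+2\Lambda').$$
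So $\int_0^u\Phi\chi\le u^2e^{-\Lambda'}(1+2\Lambda')/c$. There are two cases, and in both we use that $u\le s$ is small.

- If $\Lambda'\ge u^{-1/2}$, the integral is at most $u^4$. The term of $G$ with $u/2\le2^{-k}<u$ is at least $u^3/800$. So the integral is at most $\kappa G/2$.
- If $\Lambda'<u^{-1/2}$, the integral is at most $3u^{3/2}e^{-\Lambda'}/c$. By (3), $d\ge ce^{-\Lambda'}/(4u)$ on $[2u,3u]$, so $\mathrm{Dev}\ge cue^{-\Lambda'}/2$. So the integral is at most $\mathrm{Dev}/8$. ∎

The iterated logarithm arises because the $n$ bidders must be shared among $k_0$ scales of value.

**Lemma 7.** $\mathrm{Dev}+\mathrm{Gap}+G=\Omega(\sigma)$.

*Proof.* When $n/m$ is bounded, this follows from (4) and (5). So let $\mu=m/n\to0$, and suppose $\mathrm{Dev}+\mathrm{Gap}+G\le\sqrt\mu$. Put $t=2^{-k_0-1}$. Then $1/t=O(\sqrt{\ln(1/\mu)})$, so $e^{-O(1/t)}=\mu^{o(1)}$.

For $v\in[t,1/2]$ we have $0.9\,\ell(v)\le\Lambda(v)\le1.1\,\ell(v)$. Otherwise monotonicity gives $|\Lambda-\ell|\ge0.04c$ on $[0.95v,v]$ or on $[v,1.05v]$, and $\mathrm{Dev}\ge\mu^{o(1)}$.

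The bound on $G$ gives $\sum_iq_i(2t)^2\le K(2t)=o(1)$. So $\sum_iq_i(v)=\Lambda(v)-o(1)$ for $v\ge2t$. For $2\le k\le k_0$, the expected number of values in $I_k=[2^{-k},1.5\cdot2^{-k})$ is therefore at least $c2^k/8$.

Apply Lemma 2 at $t$. A value $v_i\ge2t$ outside $[p_i,p_i+t)$ contributes at least $t$ to the integrand of $\delta_i$. So the expected number of such values is at most $\mathrm{Gap}/(tP_0(t))=o(1)$.

Each interval $[p_i,p_i+t)$ meets at most one $I_k$. Let $n_k$ count the bidders whose interval meets $I_k$. Then $\sum_kn_k\le n$, and these $n_k$ bidders have $\sum q_i(2^{-k})\ge c2^k/10$.

At least half of the indices have $n_k\le2n/(k_0-1)$. For them, (4) gives $\min\{1,K(2^{-k})\}=\Omega(\mu k_04^k)$. Since $z_k\ge1/k_0$, we obtain $G=\Omega(\mu k_0)=\Omega(\sigma)$. ∎

**Corollary 8.** *There are constants $x_0,m_0$ such that, if $\mathrm{Col}\le x_0$ and $m\ge m_0$, Light has $\lambda$-regret at most $\epsilon_\lambda-\mathrm{Col}-\Omega(\sigma)$.*

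*Proof.* Use Lemma 6 with $\kappa=\kappa_1/4$, and take $x_0\le d_0/4$. If $\mathrm{Dev}\le d_0$, Lemmas 3, 5, and 6 bound the regret by
$$\epsilon_\lambda-\mathrm{Col}-\tfrac12(\mathrm{Dev}+\lambda\,\mathrm{Gap}+\kappa_1G),$$
and Lemma 7 applies. If $\mathrm{Dev}>d_0$, the two modifications cost at most $2\alpha\le d_0/4$. Lemma 3 then gives regret at most $\epsilon_\lambda-\mathrm{Col}-d_0/4$. This suffices because $\sigma=O(1)$. ∎

#### Step 4: The Test

Given two samples $\mathbf v,\mathbf v'$, integrate $\Phi(u)$ over the levels $u$ at which exactly one bidder $i$ has $v_i\ge u$ and that bidder also has $v_i'\ge u$. The result lies in $[0,1]$ and has mean $\mathrm{Col}$. Algorithm 1 averages it over $\Theta(m)$ disjoint pairs, so its estimate has variance $O(\mathrm{Col}/m)$.

**Lemma 9.** *If $m$ exceeds a constant, Algorithm 1 has $\lambda$-regret at most $\epsilon_\lambda-\Omega(\sigma)$.*

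*Proof.* The test is independent of both subroutines, and a wrong choice costs at most $1$. There are three cases.

- If $\mathrm{Col}\le x_0/4$, Chebyshev's inequality shows that Heavy runs with probability $O(\mathrm{Col}/m)\le\mathrm{Col}$. Corollary 8 absorbs this loss.
- If $x_0/4<\mathrm{Col}\le x_0$, both subroutines have regret $\epsilon_\lambda-\Omega(1)$.
- If $\mathrm{Col}>x_0$, Heavy runs with probability $1-O(1/m)$ and has regret $\epsilon_\lambda-\Omega(1)$. ∎

### 3.3 Proof of Theorem 1

**$[0,1]$-Bounded Distributions.** Apply Lemma 9 with $\lambda=1$.

**$[1,H]$-Bounded Distributions.** Let $\lambda=\gamma(H)$. Rearranging the definition of $\gamma(H)$ gives
$$(H-1)\epsilon_\lambda=1-\lambda.\tag{7}$$
Let $\mathbf D'$ be the distribution of the values $(v_i-1)/(H-1)$. A mechanism on $[1,H]$ induces one on $[0,1]$: subtract each bidder's allocation from her payment and divide by $H-1$. So $\mathrm{Opt}(\mathbf D)\le1+(H-1)\mathrm{Opt}(\mathbf D')$.

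Set aside a uniformly random bidder, which lowers $\mathrm{Opt}(\mathbf D')$ by at most $1/n$ in expectation. Run Algorithm 1 on the rescaled values of the others, and convert its prices back. If it does not sell, sell to the set-aside bidder at price $1$. By Lemma 9 and (7), the revenue is at least
$$1+(H-1)\big[\lambda\,\mathrm{Opt}(\mathbf D')-\epsilon_\lambda+\Omega(\sigma)-\tfrac1n\big]\ \ge\ \lambda\,\mathrm{Opt}(\mathbf D)+(H-1)\big[\Omega(\sigma)-\tfrac1n\big].$$
For $m_0(H)\le m\le n$ the last bracket is $\Omega(\sigma)$. Since $\mathrm{Opt}(\mathbf D)\le H$, the theorem follows. ∎

For $n<m_0(H)$, the $\tilde O(nH\epsilon^{-2})$ bound of [10] reaches the ratio $\gamma(H)<1$ with constantly many samples. So constantly many samples suffice for every $n$.

## 4 Lower Bounds

Let $\mu=m/n$, $L_0=\ln(1/\mu)$, $L_1=\ln L_0$, and $L_2=\ln L_1$.

**Theorem 2.** *Suppose $m\ge1$ and $n/m$ exceeds a sufficiently large constant. Then every learner has:*

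1. *additive error at least $\epsilon^*-O(\mu L_1L_2^2)$ on some instance on $[0,1]$;*
2. *ratio at most $\gamma(H)+O(\mu L_1L_2^2)$ on some instance on $[1,H]$.*

### 4.1 Meta Hard Instance

There are three populations, $j=0,1,2$. A bidder in population $j$ has a rare *home value* in $[h_j,1]$. Homes below $g_j$ are called *masked*, and population $j+1$ imitates them. Set
$$h_j=\frac c{4L_j},\qquad g_0=\frac{h_1}2,\quad g_1=\frac{h_2}2,\quad g_2=h_2,\qquad F_j=1+\ln\frac1{h_j}.$$
Let $B_0=\mu$ and $B_{j+1}=64F_jB_j$. Then $B_1=O(\mu L_1)$ and $B_2=O(\mu L_1L_2)$. Set
$$a_j=\frac{B_j}{h_{j-1}^2},\quad b_j=\frac{h_{j-1}^2}m\quad(j=1,2),\qquad a_0=c-a_1-a_2,\quad b_0=\frac{2a_0}n.$$
For large $n/m$ we have $a_0\ge c/2$. Also $ma_jb_j\le B_j$, with equality for $j=1,2$.

Let $\nu_j$ be the measure on $[h_j,1]$ with $\nu_j([v,1])=1/v$. It has density $1/w^2$ and a unit atom at $1$. Let $\psi_j$ be the probability density with respect to $\nu_j$ that is proportional to $w/F_j+\sqrt{g_jw}\,\mathbf 1(w\ge g_j)$. Since $\int w\,d\nu_j=F_j$ and $\int_{[g_j,1]}\sqrt w\,d\nu_j\le2/\sqrt{g_j}$,
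$$\psi_j(w)\ge\frac w{3F_j}\ \text{ for all }w,\qquad \psi_j(w)\ge\frac{\sqrt{g_jw}}3\ \text{ for }w\ge g_j.\tag{8}$$

Each bidder independently draws a *type*, that is, a value distribution, as follows.

1. She joins population $j$ with probability $a_j/(nb_j)$. This is $1/2$ for $j=0$ and $o(1)$ for $j=1,2$. If she joins none, her value is always $0$.
2. In population $j$, she draws a home $w$ from $\psi_j\,d\nu_j$. Her value equals $w$ with probability $b_j/\psi_j(w)$.
3. If $j\ge1$, her value also has a *decoy* part, with density $b_j/(2s^2)$ on $[h_{j-1},h_j)$.
4. The remaining probability is on $0$.

Write $V$ for her value. For large $n/m$, the instance has the following properties.

**a)** For a single draw, $n\Pr[\text{population }j,\ \text{home}\in dw,\ \text{draw}=\text{home}]=a_j\nu_j(dw)$.

**b)** Every type in population $j$ has $m\Pr[V>0]\le h_j^2\le1/2$. By (8), the left side is $O(\mu L_0L_1)$ for $j=0$, and at most $3F_jh_{j-1}^2/h_j+h_{j-1}/2$ for $j\ge1$. In particular, the types are valid distributions.

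**c)** The monopoly revenue of a type in population $j$ satisfies $R\le b_j(w/\psi_j(w)+1/2)\le4F_jb_j$.

**d)** Let $U(p,V)=p\,\mathbf 1(V\ge p)-\mathbf 1(V=1)$. Averaged over population $j$, $\mathbf EU(p,V)$ is $0$ for $p\in[h_j,1]$. For $p<h_j$ it is at most $-\frac{b_j}2(1-p/h_j)$.

### 4.2 Meta Analysis

All expectations below include the random types.

**Lemma 10.** $\mathbf E\,\mathrm{Opt}(\mathbf D)\ge\int_0^1(1-e^{-\ell})\,dv-O(B_2)$.

*Proof.* Offer each bidder her home as a price, in decreasing order. This earns the highest realized home. By property a), its expectation is at least $\int_0^1(1-e^{-\bar\Lambda})\,dv$, where $\bar\Lambda(v)=\sum_ja_j/\max\{v,h_j\}$.

For $v<h_0$, we have $e^{-\bar\Lambda}\le e^{-c/(2h_0)}=\mu^2$. For $v\ge h_0$,
$$e^{-\bar\Lambda}-e^{-\ell}\le e^{-\bar\Lambda}(\ell-\bar\Lambda)\le e^{-c/(2v)}\sum_{j:\,h_j>v}\frac{a_j}v.$$
For $j=1,2$, the $j$-th term integrates to $O(a_je^{-c/(2h_j)})=O(a_j/L_{j-1}^2)=O(B_j)$. ∎

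**Lemma 11.** *Every learner has expected revenue at most $1-e^{-c}+O(\mu L_1L_2^2)$.*

*Proof.* Fix a bidder. Condition on the other bidders' samples and values, and on the seed of her price lottery. She then faces a price $p(S)\in[0,1]$ that depends only on her own samples $S$.

Her payment, minus $1$ if she wins with value $1$, is at most $U(p(S),V)$. This also holds if she gets no offer, which we encode as $p=1$. Some bidder has value $1$ with probability $1-(1-c/n)^n\le1-e^{-c}+1/n$. So it suffices to prove, for every function $p$, that
$$n\,\mathbf EU(p(S),V)\le O(\mu L_1L_2^2).$$

Let $S^\circ$ be $S$ with all occurrences of the home replaced by $0$. Let $\mathcal A$ be the event that $S$ has exactly one nonzero entry and this entry is a masked home. Let $\mathcal B$ be the event that the home is sampled and $\mathcal A$ fails.

Outside $\mathcal A\cup\mathcal B$ we have $S=S^\circ$. On $\mathcal A$ we have $V<1$, so $U\ge0$. Given the type, $V$ is independent of $S$, and $|\mathbf EU(p,V)|\le R$ for every price $p$. Therefore
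$$\mathbf EU(p(S),V)\le\mathbf EU(p(S^\circ),V)+\mathbf E[U(p(S),V)\mathbf 1_{\mathcal A}]+2\,\mathbf E[R\,\mathbf 1_{\mathcal B}].\tag{9}$$

**The first two terms.** We show that their sum is at most $0$. Within a population, the decoy distribution does not depend on the home. So $S^\circ$ is independent of the home and of $V$. By property d), every population and every value of $S^\circ$ make a nonpositive contribution to the first term.

Consider a sample vector whose only nonzero entry is in a given position and equals $s\in[h_j,g_j)$, where $j\in\{0,1\}$. It contributes to the second term only if its price is at most $s$. In that case, by properties a) and c), its contribution multiplied by $n$ is at most
$$4F_jb_j\cdot a_j\frac{ds}{s^2}\le\frac{4F_jB_j}m\cdot\frac{ds}{s^2}.$$

In population $j+1$, the vector $S^\circ$ takes this same value through a decoy. By property b), this has probability at least $\frac{a_{j+1}}{4n}\,ds/s^2$. The price is at most $s<h_{j+1}/2$, so by property d) the conditional mean of $U$ is at most $-b_{j+1}/4$. The contribution to the first term, multiplied by $n$, is therefore at most
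$$-\frac{B_{j+1}}{16m}\cdot\frac{ds}{s^2}.$$
Since $B_{j+1}=64F_jB_j$, the two bounds cancel.

**The third term.** By properties a) and c) and by (8), the unmasked homes in population $j$ contribute to $n\,\mathbf E[R\,\mathbf 1_{\mathcal B}]$ at most
$$ma_jb_j\int_{[g_j,1]}\Big(\frac w{\psi_j(w)}+\frac12\Big)\,d\nu_j\le\frac{7B_j}{g_j}.$$
For a masked home, $\mathcal B$ requires a second nonzero sample. By properties a), b), and c), these homes contribute at most $4F_jb_j\cdot(ma_j/h_j)\cdot h_j^2=O(B_j)$. The total is
$$O(B_0L_1+B_1L_2+B_2L_2)=O(\mu L_1L_2^2).\qquad∎$$

### 4.3 Proof of Theorem 2

By Lemmas 10 and 11 and by (2), every learner has average $\lambda$-regret at least $\epsilon_\lambda-O(\mu L_1L_2^2)$. So it has at least this regret on some instance.

**$[0,1]$-Bounded Distributions.** Take $\lambda=1$.

**$[1,H]$-Bounded Distributions.** Take $\lambda=\gamma(H)$. As in Section 3.3, a learner on $[1,H]$ induces a learner on $[0,1]$, and their revenues satisfy $\mathrm{Rev}\le1+(H-1)\mathrm{Rev}'$. Let $\mathbf D'$ be a hard instance for the induced learner, and let $\mathbf D$ be its image under $v\mapsto1+(H-1)v$.

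Setting aside a random bidder shows that $\mathrm{Opt}(\mathbf D)\ge1+(H-1)(\mathrm{Opt}(\mathbf D')-1/n)$. By (7),
$$\mathrm{Rev}\le\gamma(H)\,\mathrm{Opt}(\mathbf D)+O(\mu L_1L_2^2).$$
Since $\mathrm{Opt}(\mathbf D)\ge1$, the theorem follows. ∎

Theorems 1 and 2 give the same thresholds. Their second-order terms differ by a factor $O(L_2^2)=L_1^{o(1)}$, which proves the last column of Table 1.

## References

[1] J. Anunrojwong, S. Balseiro, and O. Besbes. On the robustness of second-price auctions in prior-independent mechanism design. EC 2022.

[2] J. Anunrojwong, S. Balseiro, and O. Besbes. Robust auction design with support information. EC 2023.

[3] D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.

[4] Z. Chen, Z. Huang, D. Majdi, and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. EC 2023.

[5] E. Elkind. Designing and learning optimal finite support auctions. SODA 2007.

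[6] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. STOC 2014.

[7] N. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. STOC 2016.

[8] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.

[9] S. Hanneke, A. Kalavasis, S. Moran, and G. Velegkas. On the learning curves of revenue maximization. arXiv:2604.26922, 2026.

[10] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC 2019.

[11] Y. Jin, P. Lu, and T. Xiao. Learning reserve prices in second-price auctions. ITCS 2023.

[12] Ç. Koçyiğit, N. Rujeerapaiboon, and D. Kuhn. Robust multidimensional pricing: separation without regret. *Mathematical Programming*, 2022.

[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
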